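\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\title{A Computer-Free Attack on the Minimum Kochen--Specker Problem:\\
Lower Bounds of 18 in $\R^3$ and 16 in $\CC^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kochen--Specker (KS) theorem is proved by exhibiting a KS vector system, a finite set of directions to which measurement outcomes cannot be assigned consistently. Li, Bright, and Ganesh showed that a real or complex KS system in three dimensions has at least 24 vectors, and the bound has since been raised to 25. These proofs are exhaustive computer searches. The best bound we know of that has been proved without a search is 10, for real systems.

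We give a short proof, checkable by hand, that a KS system has at least 18 vectors in $\R^3$ and at least 16 vectors in $\CC^3$. We also prove that a KS system in $\R^3$ contains at least ten orthogonal bases, and that it has at least 28 vectors if it contains exactly ten. This falls short of a simpler proof of the full bound of 24, which we recover only for real systems with at most ten bases. The proof rounds a random quantum state to a coloring and compares the probability of failure with a count of the bases near a given basis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum mechanics predicts the probabilities of measurement outcomes, and it is natural to ask whether the outcomes themselves could be fixed in advance. Kochen and Specker~\cite{KS} showed that they cannot, if the value of an observable is required to be independent of what is measured along with it. Their witness was a set of 117 directions in three-dimensional space. There is no way to label these directions with 0 and 1 so that orthogonal directions are never both labeled 1 and every orthogonal basis receives a 1. A finite set with this property is called a \emph{KS vector system}.

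How small such a system can be is still unknown. Table~\ref{tbl:history} lists the main bounds. The lower bound of 24 proved by Li, Bright, and Ganesh~\cite{LBG} holds for both real and complex vectors, and its certificate for order 23 alone occupies 40.3~TiB. This paper is an attempt to replace that computation by an argument that a person can read. \emph{The attempt succeeds only in part: we do not prove the bound of 24 in general.} Section~\ref{sec:contrib} states what we do prove.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Authors & Year & Space & Bound & Method\\
\midrule
Kochen, Specker \cite{KS} & 1967 & $\R^3$ & $\le 117$ & construction\\
Conway, Kochen (see \cite{Peres}) & 1990 & $\R^3$ & $\le 31$ & construction\\
Arends, Ouaknine, Wampler \cite{AOW} & 2011 & $\R^3$ & $\ge 18$ & computer search\\
Uijlen, Westerbaan \cite{UW} & 2016 & $\R^3$ & $\ge 22$ & computer search\\
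Kirchweger, Peitl, Szeider \cite{KPS} & 2023 & $\R^3$ & $\ge 24$ & computer search\\
Li, Bright, Ganesh \cite{LBG} & 2023 & $\R^3$, $\CC^3$ & $\ge 24$ & computer search\\
Li, Ganesh \cite{LG} & 2026 & $\R^3$ & $\ge 25$ & computer search\\
Bu, Wu, Xu \cite{BWX} & 2026 & $\CC^3$ & $\ge 25$ & computer search\\
\midrule
Williams, Constantin \cite{WC} & 2024 & $\R^3$ & $\ge 10$ & no search\\
This paper & 2027 & $\CC^3$ & $\ge 16$ & no search\\
This paper & 2027 & $\R^3$ & $\ge 18$ & no search\\
\bottomrule
\end{tabular}
\caption{Bounds on the least number of vectors in a three-dimensional KS system.}
\label{tbl:history}
\end{table}

\subsection{The Definition of a Kochen--Specker System}

We use what is called the ``original'' definition in~\cite{LBG}. An orthogonal pair may not be labeled $1,1$ even if the vector completing it to a basis is absent from the system, and such absent vectors are not counted. A \emph{basis of the system} always means three mutually orthogonal vectors that all belong to it.

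\subsection{The Rounding Approach}

Choose a unit vector $\psi$ at random, and select from each basis the vector closest to $\pm\psi$ (in the complex case, the vector of largest overlap with $\psi$). Every basis then contains a selected vector. In a KS system two selected vectors must therefore be orthogonal, whatever $\psi$ is. Each particular clash is unlikely, so there must be many orthogonalities between disjoint bases. On the other hand, Parseval's identity limits the number of such orthogonalities in a small system. Our lower bounds come from comparing these two estimates.

\subsection{Contributions}\label{sec:contrib}

\begin{itemize}
\item \textbf{Lower Bounds Without Search:} Every KS system in $\CC^3$ has at least 16 vectors, and every KS system in $\R^3$ has at least 18 (Theorem~\ref{thm:vectors}). The real bound equals the one obtained by computer in~\cite{AOW}.

\item \textbf{Real Systems With Few Bases:} Every KS system in $\R^3$ contains at least ten bases, and one with exactly ten bases has at least 28 vectors (Theorem~\ref{thm:bases}). The known bound of 25 vectors directly gives only nine bases, and we are not aware of an earlier proof of either statement.

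\item \textbf{Verification by Hand:} The proofs use no earlier result about KS systems and no list of graphs. The most demanding numerical step is the estimation of two values of the arcsine (Section~\ref{sec:verify}).
\end{itemize}

\section{Background}\label{sec:background}

\subsection{KS Vector Systems}

\begin{definition}[\textbf{Vector System}]
A \emph{vector system} is a finite set $\K$ of pairwise non-collinear unit vectors in $\CC^3$. It is \emph{real} if $\K\subset\R^3$.
\end{definition}

\begin{definition}[\textbf{Orthogonality Graph}]
The \emph{orthogonality graph} of $\K$ has vertex set $\K$, with two vertices adjacent if and only if they are orthogonal. Its triangles are the bases of $\K$.
\end{definition}

\begin{definition}[\textbf{KS System}]
A \emph{010-coloring} of $\K$ is a map $\K\to\{0,1\}$ under which no edge has both ends colored 1 and every triangle has a vertex colored 1. A \emph{KS system} is a vector system with no 010-coloring. It is \emph{minimal} if no proper subset is a KS system.
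\end{definition}

\subsection{The Minimum KS Problem}

The minimum KS problem asks for the least cardinality of a KS system. Every KS system contains a minimal one, and passing to a subset increases neither the number of vectors nor the number of bases. We may therefore restrict attention to minimal systems.

From now on $\K$ is a minimal KS system with $n$ vertices and $t$ triangles. We write $d(v)$ for the degree of a vertex $v$ and $\tau(v)$ for the number of triangles containing it, so that $\sum_v\tau(v)=3t$. A vertex with $\tau(v)=1$ is called \emph{light}, and $s$ denotes the number of light vertices.

\section{Previous Work}\label{sec:related}

Arends, Ouaknine, and Wampler~\cite{AOW} identified the basic properties of the graph of a minimal KS system, which we reprove in Observation~\ref{obs:basic}. The searches in~\cite{AOW,UW,KPS,LBG} generate the noncolorable graphs with these properties and show that none of them can be realized by vectors. Siddique and Mian~\cite{SM} gave machine-checked certificates for the second step. Li and Ganesh~\cite{LG} made the search much cheaper by enumerating the hypergraph of bases first, and reached 25 in $\R^3$. Bu, Wu, and Xu~\cite{BWX} reached 25 in $\CC^3$, also by exhaustive enumeration.

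The work closest to ours is that of Williams and Constantin~\cite{WC}. They color about $89.78\%$ of the real sphere consistently and observe that any nine directions can be rotated into the colored part. Partial colorings of this kind were studied earlier by Appleby~\cite{Appleby} and Granstr\"om~\cite{Granstrom}. We keep the idea of averaging over a random position, but let the coloring depend on the bases of the system. Making a discrete choice according to the largest inner product with a random vector is a standard rounding device; see, for example, Frieze and Jerrum~\cite{FJ}. A union bound over the connections between bases also underlies Larsson's KS inequality~\cite{Larsson}.

Our second ingredient, Lemma~\ref{lem:density}, uses vectors of the system itself as quantum states. This idea appears in Xu, Chen, and G\"uhne~\cite{XCG}. Bu, Wu, and Xu~\cite{BWX} use it in dimension three to restrict the bases that contain a neighbor of one fixed vector. We apply it to the three vectors of a basis at once and add the resulting identities.

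\section{Combinatorial Constraints on a Minimal KS System}\label{sec:constraints}

\subsection{The Squarefree, Triangle, and Degree Constraints}

\begin{observation}[\cite{AOW}]\label{obs:basic}
Two distinct vertices have at most one common neighbor. Every vertex $v$ satisfies $\tau(v)\ge1$ and $d(v)\ge3$.
\end{observation}

\begin{proof}
The orthogonal complement of two non-collinear vectors is a line, which proves the first statement. By minimality, $\K\setminus\{v\}$ has a 010-coloring. If $v$ were in no triangle, we could extend this coloring by giving $v$ the color 0. If $v$ were in a triangle and had degree 2, we could extend it by giving $v$ the color 1 exactly when both its neighbors have color 0.
\end{proof}

The first statement has three consequences.
\begin{enumerate}[label=(S\arabic*)]
\item Two distinct triangles share at most one vertex. In particular, $d(v)\ge2\tau(v)$.
\item A vertex outside a triangle has at most one neighbor in that triangle.
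\item Two disjoint triangles are joined by at most one edge.
\end{enumerate}
For (S3), suppose that $uv$ and $u'v'$ are two such edges, with $u,u'$ in the same triangle. They are disjoint by (S2), and then $u$ and $v'$ have the common neighbors $u'$ and $v$.

\subsection{Linked Triangles and Blockers}

\begin{definition}[\textbf{Links and Blockers}]
Two triangles are \emph{linked} if they are disjoint and joined by an edge. For a triangle $T$, let $N(T)$ be the set of vertices outside $T$ that have a neighbor in $T$. A vertex of $N(T)$ is a \emph{blocker} of $T$ if it lies in a triangle disjoint from $T$.
\end{definition}

Let $b(T)$ be the number of blockers of $T$, and let $L(T)$ be the number of triangles linked to $T$. We also put
\[
\nu(T)=|N(T)|=\sum_{u\in T}(d(u)-2),\qquad
J(T)=\sum_{u\in T}(\tau(u)-1),\qquad
B=\sum_T b(T).
\]
Thus $J(T)$ counts the other triangles that meet $T$. By (S1) and (S2), these triangles contain $2J(T)$ distinct vertices of $N(T)$. By (S3), a triangle linked to $T$ contains exactly one vertex of $N(T)$, and the vertices arising in this way are the blockers. Hence
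\begin{equation}\label{eq:basic}
b(T)\le\min\{L(T),\nu(T)\},\qquad 2J(T)\le\nu(T),\qquad L(T)+J(T)\le t-1.
\end{equation}

\begin{observation}\label{obs:light}
Let $v\in N(T)$ be adjacent to $u\in T$. A triangle that contains $v$ but not $u$ is disjoint from $T$. Consequently, a vertex of $N(T)$ that is not a blocker of $T$ is light, and $b(T)\ge\nu(T)-s$.
\end{observation}

\begin{proof}
By (S2), $u$ is the only neighbor of $v$ in $T$. By (S1), at most one triangle contains both $u$ and $v$.
\end{proof}

\section{Coloring via a Random State}\label{sec:rounding}

In this section we bound $B$ from below. For a unit vector $\psi$, put $p_v=|\langle v,\psi\rangle|^2$. We choose $\psi$ uniformly from the unit sphere of $\CC^3$ or, when proving statements about real systems, of $\R^3$. For distinct $u,v\in\K$, the difference $p_u-p_v$ is a nonzero quadratic form in the real coordinates of $\psi$. So the numbers $p_v$ are almost surely distinct. We say that $v$ \emph{beats} $u$ if $p_v>p_u$, and that $u$ \emph{leads} a triangle containing it if it beats the other two vertices.

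\subsection{The Covering Constraint}

For $u\in T$, let $F(T,u)$ be the event that $u$ leads $T$ and is beaten by a blocker of $T$ adjacent to $u$.

\begin{lemma}\label{lem:cover}
$\displaystyle\sum_T\sum_{u\in T}\Pr F(T,u)\ge1$.
\end{lemma}

\begin{proof}
We show that one of the events occurs whenever the $p_v$ are distinct. The set of vertices that lead some triangle meets every triangle. Let $I$ be an inclusion-minimal subset of it that still meets every triangle. The indicator function of $I$ is not a 010-coloring, so $I$ contains adjacent vertices $u$ and $v$, say with $p_u<p_v$.

Let $T$ be a triangle led by $u$. Since $v$ beats $u$, it lies outside $T$, so $v\in N(T)$. By minimality of $I$, some triangle meets $I$ in $v$ alone. This triangle does not contain $u$, so it is disjoint from $T$ by Observation~\ref{obs:light}. Thus $v$ is a blocker of $T$, and $F(T,u)$ occurs.
\end{proof}

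\subsection{Real States}

\begin{lemma}\label{lem:real}
Let $\K$ be real and let $\psi$ be uniform on the unit sphere of $\R^3$. If $u\in T$ is adjacent to exactly $j$ blockers of $T$, then
\[
\Pr F(T,u)\le\min\{0.0156\,j,\ 0.026+0.0026\,j\}.
\]
\end{lemma}

\begin{proof}
Identify the lines of the plane $u^\perp$ with points of the circle $\R/\pi\mathbf{Z}$. Let $z=|\langle u,\psi\rangle|$, and let $\varphi$ be the line spanned by the projection of $\psi$ to $u^\perp$. Then $z$ is uniform on $[0,1]$ by Archimedes' theorem, $\varphi$ is uniform on the circle, and the two are independent.

Let $A$ be a set of neighbors of $u$ containing $T\setminus\{u\}$, regarded as points of the circle. Let $\delta$ be the distance from $\varphi$ to $A$. Some vector of $A$ beats $u$ exactly when $(1-z^2)\cos^2\delta>z^2$, that is, when
\[
z<\frac{\cos\delta}{\sqrt{1+\cos^2\delta}}.
\]
The points of $A$ cut the circle into arcs. An arc of length $\alpha$ contributes
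\[
h(\alpha)=\frac2\pi\int_0^{\alpha/2}\frac{\cos\delta\,d\delta}{\sqrt{1+\cos^2\delta}}
=\frac2\pi\arcsin\frac{\sin(\alpha/2)}{\sqrt2}
\]
to the probability that some vector of $A$ beats $u$. The integrand is decreasing, so $h$ is concave on $[0,\pi/2]$ and $h(\alpha)\le\alpha/(\pi\sqrt2)$.

For $A=T\setminus\{u\}$ there are two arcs of length $\pi/2$, and $h(\pi/2)=1/3$. When the $j$ blockers are added to $A$, the probability that $u$ is beaten increases by exactly $\Pr F(T,u)$. By concavity, placing $i$ points in one of the two arcs increases its contribution by at most
\[
g_i=(i+1)\,h\Bigl(\frac{\pi}{2(i+1)}\Bigr)-\frac13.
\]
Hence $\Pr F(T,u)\le g_i+g_{j-i}$ for some $0\le i\le j$. We have $g_0=0$ and
\begin{equation}\label{eq:constants}
g_1<0.0156,\qquad g_2<0.0182,\qquad g_i\le\frac1{2\sqrt2}-\frac13<0.0203\quad\text{for all }i.
\end{equation}
The first two inequalities are checked in Section~\ref{sec:verify}. It follows that
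$g_i\le\min\{0.0156\,i,\ 0.013+0.0026\,i\}$ for every $i\ge0$, which gives the claim.
\end{proof}

\subsection{Complex States}

\begin{lemma}\label{lem:complex}
Let $\psi$ be uniform on the unit sphere of $\CC^3$. If $u\in T$ is adjacent to exactly $j$ blockers of $T$, then $\Pr F(T,u)\le 7j/330$.
\end{lemma}

\begin{proof}
Fix a unit vector $v\perp u$, and let $q$ be the probability that $u$ leads $T$ and $v$ beats $u$. By the union bound it suffices to show that $q\le7/330$.

Represent the lines of $u^\perp\cong\CC^2$ by their Bloch vectors. These are unit vectors in $\R^3$, and lines with Bloch vectors $m,m'$ have squared overlap $(1+m\cdot m')/2$. Let $\pm k$ represent the two vectors of $T\setminus\{u\}$, let $m$ represent $v$, and let $\sigma$ represent the projection of $\psi$ to $u^\perp$. By unitary invariance, $\sigma$ is uniform on the sphere and independent of $p_u$. Also $\Pr(p_u>y)=(1-y)^2$ for $0\le y\le1$, because the squared moduli of the coordinates of $\psi$ are uniformly distributed on the simplex.

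Now $p_v=(1-p_u)(1+m\cdot\sigma)/2$, and similarly for the vectors represented by $\pm k$. For $-1\le x\le1$, put
\[
f(x)=\Pr\Bigl(p_u>(1-p_u)\frac{1+x}{2}\Bigr)=\frac4{(3+x)^2}.
\]
This function is convex and decreasing. Given $\sigma$, our event has probability $f(|k\cdot\sigma|)-f(m\cdot\sigma)$ if $m\cdot\sigma>|k\cdot\sigma|$, and probability 0 otherwise. Averaging over $\sigma$ and $-\sigma$ gives
\[
2q=\E f(|k\cdot\sigma|)-\E f(M),\qquad\text{where } M=\max\{|k\cdot\sigma|,|m\cdot\sigma|\}.
\]
The first term equals $\int_0^1f=1/3$. Since $2M=|(k+m)\cdot\sigma|+|(k-m)\cdot\sigma|$ and $\|k+m\|^2+\|k-m\|^2=4$, we have
\[
\E M=\frac{\|k+m\|+\|k-m\|}{4}\le\frac1{\sqrt2}.
\]
Jensen's inequality gives $\E f(M)\ge f(1/\sqrt2)=8/(19+6\sqrt2)>16/55$. Hence $2q<1/3-16/55=7/165$.
\end{proof}

\begin{proposition}\label{prop:many}
Every minimal KS system satisfies $B\ge48$. A real one satisfies
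\[
B\ge65\qquad\text{and}\qquad 0.078\,t+0.0026\,B\ge1.
\]
\end{proposition}

\begin{proof}
There are $3t$ pairs $(T,u)$ with $u\in T$, and by (S2) the corresponding numbers $j$ add up to $B$. Insert Lemmas~\ref{lem:real} and~\ref{lem:complex} into Lemma~\ref{lem:cover}, and note that $47\cdot7<330$ and $64\cdot0.0156<1$.
\end{proof}

\section{An Embeddability Constraint}\label{sec:embed}

To bound $B$ from above we use a second fact about vectors in three dimensions.

\begin{lemma}\label{lem:density}
Let $T$ be a triangle. Then $b(T)\le(n-4)/2$. If $n\le2t$, then moreover
\begin{equation}\label{eq:density}
L(T)+\nu(T)\le n-4.
\end{equation}
\end{lemma}

\begin{proof}
Let $O=\K\setminus(T\cup N(T))$, so that $|O|=n-3-\nu(T)$. By (S3), a triangle disjoint from $T$ has at least two vertices in $O$.

If $O$ is empty, then every triangle meets $T$. In this case $b(T)=0\le(n-4)/2$. Also $n-3=\nu(T)\ge2J(T)=2(t-1)$, so $n>2t$ and there is nothing more to prove.

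Suppose that $O$ is not empty. Give each pair $(a,y)\in T\times O$ the weight $|\langle a,y\rangle|^2$. Every weight is positive because $a$ and $y$ are not adjacent. Since $T$ is an orthonormal basis, the total weight is $|O|$.

A triangle linked to $T$ has the form $\{x,y,y'\}$, where $y,y'\in O$ and $x$ is adjacent to a unique $a\in T$. Let this triangle \emph{mark} the pairs $(a,y)$ and $(a,y')$. Expanding $a$ in the basis $\{x,y,y'\}$ shows that these two weights add up to 1. No pair $(a,y)$ is marked twice, since it determines $x$ as the common neighbor of $a$ and $y$, and then $y'$ as the common neighbor of $x$ and $y$.

So the marked pairs have total weight $L(T)$, and $L(T)\le|O|$. In particular, only $2L(T)\le2|O|$ of the $3|O|$ pairs are marked. An unmarked pair has positive weight, so in fact $L(T)\le|O|-1$. This is~\eqref{eq:density}, and $b(T)\le(n-4)/2$ follows from~\eqref{eq:basic}.
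\end{proof}

\section{Results}\label{sec:results}

\subsection{The Number of Bases}

\begin{theorem}\label{thm:bases}
A KS system in $\R^3$ contains at least ten bases. If it contains exactly ten, then it has at least 28 vectors.
\end{theorem}

\begin{proof}
First let the system be minimal. By~\eqref{eq:basic},
\[
B\le t(t-1)-\sum_TJ(T).
\]
If $t\le9$, then $0.078\,t+0.0026\,B\le0.702+0.1872<1$, contrary to Proposition~\ref{prop:many}. If $t=10$, the same proposition gives $B\ge85$, so $\sum_TJ(T)\le5$. Therefore
\[
2(30-n)=\sum_v2(\tau(v)-1)\le\sum_v\tau(v)(\tau(v)-1)=\sum_TJ(T)\le5,
\]
and $n\ge28$.

An arbitrary real KS system contains a minimal one, so it has at least ten bases. If it has exactly ten, then so does the minimal one, and the second statement follows as well.
\end{proof}

For comparison, the structure consisting of eight disjoint bases was split into 38,380 subproblems in the certified search of~\cite{LG}. Theorem~\ref{thm:bases} excludes a real KS system with this structure directly.

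\subsection{The Number of Vectors}

\begin{theorem}\label{thm:vectors}
A KS system in $\CC^3$ has at least 16 vectors. A KS system in $\R^3$ has at least 18 vectors.
\end{theorem}

\begin{proof}
Suppose that a minimal KS system has $n\le15$, or is real and has $n\le17$. We apply Proposition~\ref{prop:many} and Lemma~\ref{lem:density}. In the first case $b(T)\le5$ for all $T$ and $B\ge48$, so $t\ge10$. In the second case $b(T)\le6$ for all $T$ and $B\ge65$, so $t\ge11$. In both cases $n\le2t$, so~\eqref{eq:density} holds for every triangle.

A vertex lying in $\tau\ge2$ triangles and having degree $d$ satisfies
\[
\tau(d-2)\ge2\tau(\tau-1)=8\tau-12+2(\tau-2)(\tau-3)\ge8\tau-12.
\]
A light vertex satisfies $\tau(d-2)\ge1=(8\tau-12)+5$. Hence
\[
\sum_T\nu(T)=\sum_v\tau(v)(d(v)-2)\ge24t-12n+5s.
\]
Summing $b(T)\le L(T)\le n-4-\nu(T)$ over all triangles now gives
\begin{equation}\label{eq:main}
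B\le12n-(28-n)\,t-5s.
\end{equation}

\medskip
\noindent\textbf{Complex systems with $n\le15$:}
Since $t\ge10$, inequality~\eqref{eq:main} gives $48\le50-5s$, so $s=0$. Every triangle then has $J(T)\ge3$, and $b(T)=\nu(T)\ge6$ by Observation~\ref{obs:light} and~\eqref{eq:basic}. This contradicts $b(T)\le5$.

\medskip
\noindent\textbf{Real systems with $n\le16$:}
Since $t\ge11$, inequality~\eqref{eq:main} gives $65\le192-132=60$, which is false.

\medskip
\noindent\textbf{Real systems with $n=17$:}
Here $L(T)+\nu(T)\le13$ for every $T$, and~\eqref{eq:main} gives $11t+5s\le139$. So either $t=11$, or $t=12$ and $s\le1$.

If $t=12$, then $\sum_v\tau(v)=36>2n$, so some vertex lies in at least three triangles. One of these triangles, $T$, contains no light vertex. Then $J(T)\ge4$, so $b(T)\ge\nu(T)-s\ge7$. This contradicts $b(T)\le6$.

Let $t=11$. Since $B\ge65$, every triangle has six blockers, with at most one exception, which has five. Call a triangle with six blockers \emph{ordinary}. We need the following fact.

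\begin{quote}
$(*)$ If $T$ is ordinary, $J(T)=3$, and some $x\in N(T)$ is not a blocker of $T$, then $N(T)$ contains two light vertices.
\end{quote}

Indeed, $\nu(T)\ge7$ and $L(T)\ge6$, so both are equalities. The triangles meeting $T$ account for six vertices of $N(T)$. The seventh vertex $w$ lies in no triangle meeting $T$, so it is a blocker and all its triangles are linked to $T$. Since $L(T)=b(T)$, each blocker lies in exactly one triangle linked to $T$. Hence $w$ is light. The vertex $x\ne w$ is light by Observation~\ref{obs:light}, and this proves $(*)$.

From $2J(T)\le\nu(T)\le13-b(T)$ we get $J(T)\le3$ for an ordinary triangle and $J(T)\le4$ for the exceptional one. As $\sum_v(\tau(v)-1)=33-17=16$,
\[
34\ge\sum_TJ(T)=\sum_v\tau(v)(\tau(v)-1)=32+\sum_v(\tau(v)-1)(\tau(v)-2).
\]
Together with $\sum_v\tau(v)=33$, this leaves two possibilities.

\begin{enumerate}
\item \emph{Every vertex has $\tau\le2$, and $s=1$.} Let $x$ be the light vertex and $\{x,y_1,y_2\}$ its triangle. Let $T_i$ be the other triangle through $y_i$. The triangles $T_1$ and $T_2$ are distinct, both have $J=3$, and $x$ belongs to both $N(T_1)$ and $N(T_2)$ without being a blocker of either. At least one of them is ordinary, so $(*)$ gives $s\ge2$, a contradiction.

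\item \emph{One vertex $z$ has $\tau(z)=3$, all others have $\tau\le2$, and $s=2$.} One of the three triangles through $z$ contains no light vertex. It has $J=4$, so it is the exceptional triangle. The other two, $T_1$ and $T_2$, are ordinary, so each contains a light vertex. Since $s=2$, each contains exactly one, and $J(T_1)=3$. The light vertex of $T_2$ belongs to $N(T_1)$ and is not a blocker of $T_1$. By $(*)$ there are two light vertices outside $T_1$, so $s\ge3$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\section{Verification of the Constants}\label{sec:verify}

It remains to check the first two inequalities in~\eqref{eq:constants}. The coefficients of the series $\arcsin x=x+x^3/6+3x^5/40+\cdots$ are positive and decreasing. Hence, for $0\le x\le1/2$,
\[
\arcsin x\le x+\frac{x^3}{6}+\frac{3x^5}{40(1-x^2)}\le x+\frac{x^3}{6}+\frac{x^5}{10}.
\]
We apply this to
\[
x_1=\frac{\sin(\pi/8)}{\sqrt2}=\sqrt{\frac{2-\sqrt2}{8}}<0.2706,
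\qquad
x_2=\frac{\sin(\pi/12)}{\sqrt2}=\frac{\sqrt3-1}{4}<0.183013,
\]
and obtain
\begin{align*}
\arcsin x_1&<0.270600+0.003303+0.000146<0.27405,\\
\arcsin x_2&<0.183013+0.001022+0.000021<0.18406.
\end{align*}
Using $\pi>3.14159$, we conclude that
\begin{align*}
g_1&=\frac4\pi\arcsin x_1-\frac13<0.348932-0.333333<0.0156,\\
g_2&=\frac6\pi\arcsin x_2-\frac13<0.351530-0.333333<0.0182.
\end{align*}

\section{Conclusion}\label{sec:conclusion}

We have proved without a computer that a three-dimensional KS system needs at least 18 vectors in the real case and at least 16 in the complex case. We have also proved that a real system needs at least ten bases, and at least 28 vectors if it has only ten. The geometry enters through two estimates: rounding a random state forces many blockers, and Parseval's identity allows only a few.

This is not a full replacement for the proof of Li, Bright, and Ganesh. Our argument does not exclude real systems with 18 to 23 vectors and at least eleven bases, or complex systems with 16 to 23 vectors. For those cases the only proofs we know are computer searches. Nor can the inequalities above close the gap by themselves. For example, they are all satisfied by the values $n=18$ and $t=12$, with $\tau(v)=2$ and $d(v)=4$ for every vertex and $b(T)=L(T)=\nu(T)=6$ for every triangle. A proof of the bound of 24 along these lines would need a further argument, in particular for systems in which most vectors lie in two or more bases.

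\end{document}
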